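\documentclass[a4paper,11pt]{amsart}
\usepackage{amssymb,amsthm,amsmath,fullpage,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Sph}{\mathbb{S}^{N-1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\gb}{\overline{\mathfrak{g}}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\Lie}{Lie}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\tr}{tr}

\title{Lagrangian controllability with two scalar controls}
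\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the quasi-static Stokes equation in a smooth bounded connected domain of dimension two or three, with the no-slip condition outside an arbitrarily small open part of the boundary. We prove that on this part, for a generic pair of velocity profiles $(g_1,g_2)$ in the sense of Baire, controls of the form $a_1(t)g_1+a_2(t)g_2$ make the fluid follow any smooth compactly supported volume-preserving isotopy, with an arbitrarily small $C^k$ error on any compact subset. The profiles depend neither on the motion nor on the accuracy, and a single profile is never enough. The result also holds for a perfect fluid starting from rest and, in large time, for the Navier--Stokes equations starting from rest. It relies on an approximation theorem of Runge type for the Lie brackets of two flows.
\end{abstract}

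\maketitle

\section{Introduction}

Let $\Omega$ be a smooth bounded connected open subset of $\R^N$, $N=2$ or $3$, with outer normal $n$, and let $\Sigma$ be a nonempty open subset of $\partial\Omega$. When inertia is negligible, a viscous fluid filling $\Omega$ responds instantaneously to what is done at the wall. Its velocity $u$ and its pressure $p$ solve at each time
\begin{equation}\label{eq:stokes}
-\Delta u+\nabla p=0\ \text{ in }\Omega,\qquad \Div u=0\ \text{ in }\Omega,\qquad u=g\ \text{ on }\partial\Omega .
\end{equation}
The control $g=g(t,x)$ vanishes outside $\Sigma$ and has zero total flux.

Glass and Horsin \cite{GH16} proved that this system is approximately controllable in the Lagrangian sense: a smooth Jordan curve or surface made of fluid particles can be brought arbitrarily close to any isotopic one enclosing the same volume. Their control is produced by a theorem of Runge type from the successive positions of the surface. It ranges over an infinite-dimensional space of functions on $\Sigma$, and new profiles are needed for each new shape and each new accuracy. Finding them is an ill-posed problem; see \cite{HK} for the inviscid case. An actual device has a few pumps or belts, built once and for all, and only their amplitudes can be chosen. This corresponds to controls
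\[
g(t,x)=a_1(t)g_1(x)+\dots+a_m(t)g_m(x)
\]
with fixed profiles $g_i$. For $m=1$ the particles can only go back and forth along fixed streamlines, which is the reversibility behind Purcell's scallop theorem \cite{Pu}. We study the case $m=2$, through two questions.

\medskip
The first is a question of approximation. Two profiles give two Stokes flows $X$ and $Y$. Can every compactly supported divergence-free field be approximated, on compact subsets of $\Omega$, by linear combinations of $X$, $Y$, $[X,Y]$, $[X,[X,Y]]$, and so on?

The second is the control problem. Can one pair of profiles serve for all initial shapes, all targets and all accuracies? Can it also prescribe the motion of the particles inside the surface?

We show that both questions have a positive answer for generic pairs of profiles, whatever $\Omega$ and $\Sigma$.

\medskip
Lagrangian controllability was first obtained for the Euler equation \cite{GH10,GH12}, and later for the Navier--Stokes equations with Navier conditions \cite{LSZ} and in perforated domains \cite{HLS}. All these works use infinite-dimensional controls. Nersesyan \cite{Ne} controls the Lagrangian flow of the Navier--Stokes equations by a finite-dimensional force, which acts on the whole three-dimensional torus. For the control of the velocity field in the presence of no-slip walls we refer to the recent papers \cite{HLZ,LLWZ}, and to \cite{FD} for finite-dimensional localized forces. In \eqref{eq:stokes} there is no convective term to create new modes, and with two profiles the velocity stays in a fixed plane.

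On the geometric side, generic pairs of vector fields control one point \cite{Lo}, or finite ensembles \cite{ABS}; see \cite{WIGM} for particles in Stokes flows. To control a continuum of particles in $C^k$, it is enough that the Lie algebra of the fields be dense. This principle underlies the work of Anders\'en \cite{An} in complex analysis and that of Agrachev and Sarychev \cite{AS} in control theory; see \cite{AK} for the volume-preserving case. Density is usually checked through exact identities between polynomial or trigonometric fields. Such identities are not available for Stokes flows in a general domain, and they do not survive approximation. Mixing by two alternating incompressible flows in general domains is obtained in \cite{Mix}, using compactly supported modifications of the fields. Our fields are real-analytic in $\Omega$ and cannot be modified locally.

\medskip
The new point is a way of extracting cut-off functions from analytic fields. We approximate the two profiles by flows that continue across $\Sigma$ and have point sinks outside $\Omega$. The pull-back of $Y$ by the flow of $X$ then has a branch point at the time when a particle is swallowed. One can pass this point on either side in complex time. The bracket of the two continuations concentrates on a hypersurface, and this yields compactly supported fields in the closure of the Lie algebra. The sinks and the complex times only serve to prove density: the controlled particles never leave $\Omega$.

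\section{Main results}

We treat two models together.

In the \emph{Stokes case}, $\cG$ is the closure in $C^\infty(\partial\Omega;\R^N)$ of the set of all $g\in C^\infty_c(\Sigma;\R^N)$ with $\int g\cdot n=0$, and $u_g$ is the solution of \eqref{eq:stokes}.

In the \emph{Euler case}, $\cG$ is the closure in $C^\infty(\partial\Omega;\R)$ of the set of all $g\in C_c^\infty(\Sigma;\R)$ with $\int g=0$, and $u_g=\nabla\theta_g$, where
\[
\Delta\theta_g=0\ \text{ in }\Omega,\qquad \partial_n\theta_g=g\ \text{ on }\partial\Omega .
\]
If $g$ depends smoothly on time, this field solves the incompressible Euler equation with pressure $-\partial_t\theta_g-|u_g|^2/2$.

In both cases $\cG$ is a Fr\'echet space, and $g\mapsto u_g$ is linear and continuous from $\cG$ to $C^\infty(\overline\Omega;\R^N)$. We refer to \cite{Te} for the standard theory of the Stokes system.

We write $[Z,Z']=Z\cdot\nabla Z'-Z'\cdot\nabla Z$, and $\Lie(X,Y)$ for the real Lie algebra generated by $X$ and $Y$. For a map defined near a compact set $K$, $\|\cdot\|_{C^k(K)}$ is the maximum over $K$ of its derivatives of order at most $k$. For $U$ open, $C^\infty(U)$ carries the topology defined by these seminorms.

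\begin{definition}
A pair $(g_1,g_2)\in\cG^2$ is \emph{generating} if every divergence-free field in $C_c^\infty(\Omega;\R^N)$ belongs to the closure of $\Lie(u_{g_1},u_{g_2})$ in $C^\infty(\Omega;\R^N)$.
\end{definition}

Our approximation result is the following.

\begin{theorem}\label{th:generic}
In the Stokes case and in the Euler case, the generating pairs form a dense $G_\delta$ subset of $\cG^2$.
\end{theorem}

We now come to controllability. The flow of a time-dependent field $u$, starting from the identity at time $0$, is denoted by $\phi^u_t$.

\begin{theorem}\label{th:control}
In either case, let $(g_1,g_2)$ be a generating pair. Let $W\in C_c^\infty([0,1]\times\Omega;\R^N)$ be divergence-free, $K\subset\Omega$ compact, $k\in\N$ and $\eps>0$. There exist $a_1,a_2\in C_c^\infty((0,1);\R)$ such that the solution $u=a_1(t)u_{g_1}+a_2(t)u_{g_2}$ associated with the control $a_1(t)g_1+a_2(t)g_2$ satisfies, for all $t\in[0,1]$,
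\[
\phi^u_t(K)\subset\Omega\qquad\text{and}\qquad \|\phi^u_t-\phi^W_t\|_{C^k(K)}\le\eps .
\]
\end{theorem}

By rescaling, $[0,1]$ can be replaced by any time interval.

Let $\gamma_0,\gamma_1$ be smooth embedded copies of $\Sph$ in $\Omega$. We call them \emph{compatible} if they are smoothly isotopic in $\Omega$ and enclose the same volume in $\R^N$. By a theorem of Krygin \cite{Kr} (see also \cite[Section 5.1]{GH16}), there is then a field $W$ as above with $\phi^W_1(\gamma_0)=\gamma_1$. Theorem~\ref{th:control} therefore contains the controllability result of \cite{GH16} in the following stronger form.

\begin{corollary}\label{cor:jordan}
Let $(g_1,g_2)$ be a generating pair. For all compatible $\gamma_0,\gamma_1$, all $k\in\N$ and all $\eps>0$, some control $a_1(t)g_1+a_2(t)g_2$ keeps $\phi^u_t(\gamma_0)$ in $\Omega$ and gives $\|\phi^u_1(\gamma_0)-\gamma_1\|_{C^k(\Sph)}\le\eps$, for suitable parameterizations.
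\end{corollary}

The same two profiles work when inertia is taken into account, if enough time is allowed.

\begin{theorem}\label{th:NS}
Let $(g_1,g_2)$ be a generating pair for the Stokes case, let $\nu>0$, and let $W,K,k,\eps$ be as in Theorem~\ref{th:control}. For every sufficiently large $T$ there exist $a_1,a_2\in C_c^\infty((0,T);\R)$ such that the system
\[
\partial_tu+u\cdot\nabla u-\nu\Delta u+\nabla p=0,\quad \Div u=0,\quad u_{|\partial\Omega}=a_1(t)g_1+a_2(t)g_2,\quad u_{|t=0}=0
\]
has a classical solution on $[0,T]\times\overline\Omega$, with $\phi^u_t(K)\subset\Omega$ and $\|\phi^u_t-\phi^W_{t/T}\|_{C^k(K)}\le\eps$ for all $t\in[0,T]$.
\end{theorem}

\begin{remark}
The number two is optimal: Corollary~\ref{cor:jordan} fails for every single profile, even with $k=0$ (Proposition~\ref{pr:one}). As in \cite{GH16}, fluid may cross $\Sigma$, and one cannot take $\eps=0$ in general because $\phi^u_t$ is real-analytic. We give no estimate of the amplitudes or of $T$.
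\end{remark}

Section~\ref{sec:crit} contains a density criterion in which the fluid equations play no role. Theorem~\ref{th:generic} is deduced from it in Section~\ref{sec:gen}. Theorems~\ref{th:control} and~\ref{th:NS} are proved in Section~\ref{sec:control}.

\section{A density criterion}\label{sec:crit}

Let $\cO\subset\R^N$ be a smooth bounded connected open set, $\cP\subset\cO$ a finite set, and $M=\cO\setminus\cP$. Let $X$ and $Y$ be smooth fields on $\overline\cO\setminus\cP$ which are tangent to $\partial\cO$ (they may vanish there), and are real-analytic and divergence-free in $M$. All the elements of $\g=\Lie(X,Y)$ have these properties. For a symmetric matrix $A$ we set
\[
R_A(y)=\frac{y\cdot Ay}{|y|^{N+2}}\,y .
\]

\begin{definition}
The pair $(X,Y)$ is \emph{admissible} if the following holds at each $q\in\cP$. One of the two fields is the sum of $R_A(\cdot-q)$, with $A$ definite, and of a field analytic at $q$. The other one is analytic at $q$ and does not vanish there. We call $q$ a \emph{sink} of the first field if $A<0$, and a \emph{source} if $A>0$.
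\end{definition}

We use two rank conditions on a set $K\subset M$. Here $\mathfrak{sl}_N$ is the space of traceless matrices.
\begin{itemize}
\item[(R1)] For all $x\in K$, $\{(Z(x),DZ(x)):Z\in\g\}=\R^N\times\mathfrak{sl}_N$.
\item[(R2)] For all distinct $x,x'\in K$, $\{(Z(x),Z(x')):Z\in\g\}=\R^N\times\R^N$.
\end{itemize}

\begin{theorem}\label{th:crit}
Let $(X,Y)$ be admissible. Let $K\subset M$ be a compact connected set on which \textup{(R1)} and \textup{(R2)} hold, and which contains a sphere through which the flux of $X$ is not zero. Then for every divergence-free $W\in C_c^\infty(\R^N;\R^N)$, every $k\in\N$ and every $\eps>0$, there is $Z\in\g$ with $\|Z-W\|_{C^k(K)}<\eps$.
\end{theorem}

The rest of this section is the proof of Theorem~\ref{th:crit}.

\medskip\noindent
{\bf Step 0. Invariance under the flows.}
For $U\subset M$ open, let $\gb(U)$ be the closure of $\g$ in $C^\infty(U;\R^N)$. It is a Lie algebra of divergence-free fields. Denote by $e^{tZ}$ the flow of $Z$. A \emph{word} is a composition $h=e^{t_mZ_m}\circ\dots\circ e^{t_1Z_1}$ with $Z_j\in\g$ and $t_j\in\R$. It is \emph{defined on $U$} if the corresponding trajectories issued from $U$ exist in $M$. Words preserve the volume. If $h$ is defined on $U$, then
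\begin{equation}\label{eq:inv}
h^*\,\gb(h(U))=\gb(U).
\end{equation}
This is a classical consequence of analyticity (compare \cite{Na}), and does not use admissibility. Indeed, let $\lambda$ be a compactly supported distribution in $U$ which annihilates $\g$, and let $Z,Z'\in\g$. The function $t\mapsto\langle\lambda,(e^{tZ})^*Z'\rangle$ is analytic, and its derivatives at $0$ are $\langle\lambda,\ad_Z^jZ'\rangle=0$. So it vanishes, and $(e^{tZ})^*Z'\in\gb(U)$ by the Hahn--Banach theorem. Taking closures and composing gives one inclusion in \eqref{eq:inv}. The inverse word gives the other.

The spaces $\g$ and $\gb(U)$ have the same finite jets at any finite subset of $U$. Hence (R1) and (R2) are transported by words. Moreover, if the values of $\g$ span $\R^N$ at each point of a connected set, then any two points of this set are joined by a word, by the inverse function theorem.

\medskip\noindent
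{\bf Step 1. Coordinates near a pole.}
Exchanging $X$ and $Y$, or changing their signs, does not alter $\g$. It is thus enough to describe a sink $q$ of $X$. Write $x=q+r\omega$ with $\omega\in\Sph$. A field $Z$ which is analytic at $q$ reads
\[
Z=(Z\cdot\omega)\,\partial_r+r^{-1}Z^\top,\qquad Z^\top=Z-(Z\cdot\omega)\omega\in T_\omega\Sph,
\]
where $Z\cdot\omega$ and $Z^\top$ are analytic in $(r,\omega)$ across $r=0$. Therefore $r^{N-1}X$ is analytic across $r=0$, where its radial component is $-c(\omega)=\omega\cdot A\omega<0$. Its trajectories are analytic graphs $\omega=\omega(r,\vartheta)$, labelled by $\vartheta=\omega(0,\vartheta)\in\Sph$. The time needed by $X$ to carry a point to $q$ is the analytic function
\[
s=\frac{r^N}{Nc(\vartheta)}\,(1+O(r)).
\]
Thus $\varrho=s^{1/N}=\kappa(\omega)r+O(r^2)$, with $\kappa=(Nc)^{-1/N}$, and $(r,\omega)\mapsto(\varrho,\vartheta)$ is an analytic change of variables near $\{r=0\}$. In the new variables,
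\[
Y=\alpha(\varrho,\vartheta)\,\partial_\varrho+\varrho^{-1}\eta(\varrho,\vartheta),
\]
where $\alpha$ and $\eta$ are analytic across $\varrho=0$ and $\eta$ is tangent to the sphere. With $e=Y(q)\ne0$,
\[
\alpha(0,\vartheta)=\kappa\,e\cdot\vartheta+d\kappa(e^\top),\qquad \eta(0,\vartheta)=\kappa\,e^\top .
\]
The first is nonzero at $\vartheta=e/|e|$, and the second vanishes only at $\pm e/|e|$. So their product is not identically zero. Passing to the variables $(s,\vartheta)$, we obtain
\begin{equation}\label{eq:puiseux}
X=-\partial_s,\qquad Y=\sum_{j\ge0}s^{(j-1)/N}\,Y_j ,
\end{equation}
where the $Y_j$ are analytic fields with coefficients independent of $s$, and
\begin{equation}\label{eq:lead}
ds(Y_j)=0\ \text{ for }j<N,\qquad ds(Y_N)\,Y_0\not\equiv0 .
\end{equation}

We define $s$ in this way near every pole, as the travel time to or from the pole along the field which is singular there. Fix $\tau>0$ so small that:
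\begin{itemize}
\item the neighborhoods $\{s\le4\tau\}$ of the poles are disjoint from each other, from $K$ and from $\partial\cO$;
\item the series in \eqref{eq:puiseux} converge absolutely for $0<|s|\le4\tau$, with all their derivatives in $\vartheta$;
\item for each pole $q$, the trajectory through $q$ of the field which is regular at $q$ stays in $\{s<\tau/8\}$ for times in $[-2\tau,2\tau]$.
\end{itemize}
The last condition can be met because this trajectory has length $O(\tau)$, whereas the neighborhood has size of order $\tau^{1/N}$. We extend $s$ by the constant $4\tau$ to a continuous function on $M$, and set $U=\{x\in M:s(x)>\tau/4\}$.

\medskip\noindent
{\bf Step 2. Cut-off functions from complex times.}
Let $q\in\cP$. We claim that there are analytic fields $V,V'$ on $\{0<s<3\tau\}$, with $V\not\equiv0$ on the component surrounding $q$, such that
\begin{equation}\label{eq:cutoff}
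E_\chi:=\chi'(s)V+\chi(s)V'\in\gb(U)\qquad\text{for all }\chi\in C_c^\infty((0,\tau)).
\end{equation}

We may assume that $q$ is a sink of $X$. Let $\cN$ be the union of the components of $\{0<s<3\tau\}$ which surround sinks of $X$. Put $Z=[X,[X,Y]]$. In $\cN$,
\[
Z=\partial_s^2Y=\sum_{j\ge0}s^{-\beta+j/N}Z_j,\qquad \beta=2+\frac1N,\qquad Z_j=\frac{(j-1)(j-1-N)}{N^2}\,Y_j .
\]
The numerical factor is nonzero for $j=0$ and $j=N$, so the $Z_j$ also satisfy \eqref{eq:lead}.

Fix an open set $U'\Subset U$. For small $\delta_0\in(0,\tau/4)$, the map $t\mapsto Z^t=(e^{tX})^*Z$ extends holomorphically, with values in $C^\infty(U';\mathbb C^N)$, to the connected open set
\[
\Lambda=\{|t|<\delta_0\}\cup\{0<\operatorname{Re}t<\tau,\ 0<|\operatorname{Im}t|<\delta_0\}.
\]
In $\cN$ the extension is
\[
Z^t=\sum_{j\ge0}(s-t)^{-\beta+j/N}Z_j ,
\]
with the principal branch of the powers. The trajectories of $X$ issued from the compact set $\overline{U'}\setminus(\cN\cap\{s<2\tau\})$ stay in $M$ for $0\le t\le\tau$: they have no time to reach a sink of $X$, they cannot reach a source of $X$, and they avoid the poles of $Y$ by the choice of $\tau$. Near that compact set, $Z^t$ is therefore holomorphic for $t$ in a full complex neighborhood of $[0,\tau]$. The two extensions agree where both are defined.

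If a compactly supported distribution $\lambda$ in $U'$ annihilates $\g$, then $\langle\lambda,Z^t\rangle$ vanishes to infinite order at $t=0$, hence on $\Lambda$. So the real and imaginary parts of $Z^t$ belong to $\gb(U')$ for all $t\in\Lambda$.

Write $Z\wedge Z'=Z\otimes Z'-Z'\otimes Z$ and, in Cartesian coordinates, $(\Div B)^l=\sum_j\partial_jB^{jl}$. For divergence-free fields, $\Div(Z\wedge Z')=[Z,Z']$. For $0<\delta<\delta_0$ consider the real bivector field
\[
B_\delta=\frac1i\int\chi(\sigma)\,Z^{\sigma-i\delta}\wedge Z^{\sigma+i\delta}\,d\sigma .
\]
Then $\Div B_\delta\in\gb(U')$. We expand $B_\delta$ as $\delta\to0$. Outside $\cN\cap\{s<2\tau\}$ it stays bounded, with all its derivatives. In $\cN$,
\[
B_\delta=\frac1i\sum_{j,l\ge0}Z_j\wedge Z_l\int_\R\chi(s-y)\,(y+i\delta)^{-\beta+j/N}(y-i\delta)^{-\beta+l/N}\,dy .
\]
The term $j=l=0$ is zero. The terms with $j+l>N$ add up to an integrand of size $O(|y+i\delta|^{-2\beta+1+1/N})$, so they contribute $O(\delta^{2-2\beta+1/N})$. In the terms with $1\le j+l\le N$ we write $\chi(s-y)=\chi(s)+O(|y|)$. Since $2\beta>3$, the resulting integrals converge, and the error is again $O(\delta^{2-2\beta+1/N})$. The same bounds hold for all derivatives, because $\partial_s$ falls on $\chi$ and $\partial_\vartheta$ on the $Z_j$. Hence, in $C^\infty(U')$,
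\[
B_\delta=\sum_{m=1}^N\delta^{1-2\beta+m/N}\chi(s)\,\mathcal B_m+O(\delta^{2-2\beta+1/N}),
\]
where $\mathcal B_m=0$ outside $\cN$ and, in $\cN$,
\[
\mathcal B_m=\frac1i\sum_{j+l=m}I_{jl}\,Z_j\wedge Z_l,\qquad I_{jl}=\int_\R(y+i)^{-\beta+j/N}(y-i)^{-\beta+l/N}\,dy .
\]
Since $\gb(U')$ is a closed subspace, it contains $\Div(\chi(s)\mathcal B_m)$ for $m=1,\dots,N$ successively. As $U'$ is arbitrary, the case $m=N$ gives \eqref{eq:cutoff} with $V=\mathcal B_N(ds,\cdot)$ and $V'=\Div\mathcal B_N$. Finally $I_{N0}=-I_{0N}=iC$, with $C=\int_\R(1+y^2)^{-\beta}dy>0$. By \eqref{eq:lead},
\[
V=2C\,ds(Z_N)\,Z_0\not\equiv0
\]
around each sink of $X$. The claim is proved.

\medskip\noindent
{\bf Step 3. Moving an obstruction towards a pole.}
Suppose that the theorem fails. By the Hahn--Banach theorem, some distribution $\lambda=(\lambda_1,\dots,\lambda_N)$ supported in $K$ annihilates $\g$ but not $W$. Let $\xi=d\lambda$, that is, $\xi_{jl}=\partial_j\lambda_l-\partial_l\lambda_j$. Then $\xi\ne0$, for otherwise $\lambda$ would be a gradient on $\R^N$ and would annihilate $W$. The identity $\langle\lambda,[Z,Z']\rangle=0$ and continuity give
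\begin{equation}\label{eq:annih}
d\xi=0,\qquad \sum_{j,l}\langle\xi_{jl},Z^jZ'^l\rangle=0\quad\text{for all }Z,Z'\in\gb(U_0),
\end{equation}
for every open set $U_0$ with $\supp\xi\subset U_0\subset M$. Here upper indices denote components. By Step~0, property \eqref{eq:annih} is preserved when the two-form $\xi$ is pushed forward by a word defined near its support.

Some trajectory of $X$ through a point of $K$ comes arbitrarily close to $\cP$. Otherwise the flow of $X$ would be defined for all times on the sphere in the statement. The flux through the image of that sphere would be a nonzero constant, and the enclosed volume would be a bounded nonconstant affine function of time.

Since $K$ is connected, there is therefore a word which takes a given point of $\supp\xi$ into $\{s<\tau/2\}$. Apply its successive flows to the whole of $\supp\xi$, and stop at the first time when the image meets $\{s=\tau/2\}$. Until then the image stays away from $\cP$, and it cannot reach $\partial\cO$, so the flows are defined near it.We still denote by $\xi$ the transported form, and by $S$ its support. Thus $S$ is a compact subset of $M\cap\{s\ge\tau/2\}$ and contains a point $x_0$ with $s(x_0)=\tau/2$. Property \eqref{eq:annih} holds, and (R1) and (R2) hold on $S$. We shall reach a contradiction by proving that $\xi$ vanishes near $x_0$. From now on, $E_\chi$ and $V$ are given by Step~2 for the pole whose neighborhood contains $x_0$.

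\medskip\noindent
{\bf Step 4. Localization in all directions.}
We claim that there are open sets $Q\ni x_0$ and $U_2\supset S\cup Q$, and a linear differential operator $\mathcal D$ on $Q$ from functions to vector fields, with smooth coefficients that do not all vanish at $x_0$, such that
\begin{equation}\label{eq:D}
\mathcal Da\in\gb(U_2)\qquad\text{for all }a\in C_c^\infty(Q).
\end{equation}

Fix an open set $U_1$ with $S\subset U_1\Subset U$. All the words below have small times, so that they are defined on $\overline{U_1}$ and map it into $U$. By (R1) and the inverse function theorem, there are such words $h_{x,L}$, depending smoothly on $(x,L)$ near $(x_0,I)$ in $\R^N\times SL_N(\R)$, with
\begin{equation}\label{eq:hxL}
h_{x,L}(x_0)=x,\qquad Dh_{x,L}(x_0)=L,\qquad h_{x_0,I}=\mathrm{id}.
\end{equation}
Given words $h_1,\dots,h_m$, put $s_j=s\circ h_j$ and $V_j=h_j^*V$. We choose these words, and a small ball $B\Subset U_1$ centered at $x_0$, so that:
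\begin{itemize}
\item[(i)] $(s_1,\dots,s_N)$ is a system of coordinates near $\overline B$;
\item[(ii)] for each $x\in S\setminus B$ there is $j$ with $s_j(x)\ne s_j(x_0)$;
\item[(iii)] at $x_0$, one has $V_j\ne0$ for $j\ge1$ and $ds_j(V_{j-1})\ne0$ for $j\ge2$.
\end{itemize}
Property (i) is obtained from \eqref{eq:hxL}, by choosing $N$ matrices $L$ for which the covectors $ds(x_0)L$ are independent. This fixes $B$. For $x\in S\setminus B$, condition (R2) gives a word which fixes $x$ and sends $x_0$ to any prescribed nearby point, in particular to one where $s$ differs from $s(x)$. By compactness, finitely many such words give (ii). Properties (i) and (ii) persist under small changes of the words. Since $V$ is analytic, it is nonzero on a dense open subset of a neighborhood of $x_0$. We then obtain (iii) by replacing $h_j$ with $h_j\circ h_{x,L}$, for $j=1,\dots,m$ in turn. We choose $x$ to get $V_j(x_0)\ne0$, and then $L$ to get $ds_j(V_{j-1})(x_0)\ne0$.

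By \eqref{eq:inv} and \eqref{eq:cutoff}, the iterated bracket
\[
H=\big[h_m^*E_{\chi_m},\big[\dots,[h_2^*E_{\chi_2},h_1^*E_{\chi_1}]\dots\big]\big]
\]
belongs to $\gb(U_1)$. Take each $\chi_j$ supported in an open interval $J_j$ around $s_j(x_0)$. Then $H$ is supported in $F=\{x\in U_1:s_j(x)\in\overline{J_j}\text{ for all }j\}$. By (i) and (ii), if the intervals are short enough, the coordinate box
\[
Q=\{x\in B:s_j(x)\in J_j\text{ for }j\le N\}
\]
is relatively compact in $B$, and $F\setminus B$ does not meet $S$. On the open set $U_2=U_1\setminus(F\setminus B)$, the field $H$ has compact support in $Q$.

Fix $\chi_j$ for $j>N$. In $Q$, the field $H$ is a sum of products $\prod_{j\le N}\chi_j^{(\mu_j)}(s_j)$ multiplied by fixed smooth fields. In other words $H=\mathcal Da$, where $a=\chi_1(s_1)\cdots\chi_N(s_N)$ and $\mathcal D$ is a differential operator. Such products span a dense subspace of $C_c^\infty(Q)$, so \eqref{eq:D} holds.

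It remains to make $\mathcal D$ nontrivial at $x_0$. Choose the functions so that, at $s_j(x_0)$, one has $(\chi_1,\chi_1')=(0,1)$ and $(\chi_j,\chi_j',\chi_j'')=(0,0,1)$ for $j\ge2$. At $x_0$ we then have $h_1^*E_{\chi_1}=V_1$ and, for $j\ge2$ and any field $Z$, $[h_j^*E_{\chi_j},Z]=-ds_j(Z)V_j$. By (iii),
\[
H(x_0)=(-1)^{m-1}\Big(\prod_{j=2}^m ds_j(V_{j-1})\Big)V_m\ne0 .
\]

\medskip\noindent
{\bf Conclusion.}
Let $\ell$ be the order of the germ of $\mathcal D$ at $x_0$, and shrink $Q$ so that $\mathcal D$ has order $\ell$ on $Q$. Let $v(x,\zeta)$ be its principal symbol. Since $\Div\mathcal Da=0$ for all $a$, the polynomial $v(x,\cdot)$ belongs to
\[
\mathcal W_\ell=\{v:\R^N\to\R^N\text{ homogeneous polynomial of degree }\ell,\ \ \zeta\cdot v(\zeta)\equiv0\}.
\]
We fix a point $x$, as close to $x_0$ as needed, with $v(x,\cdot)\ne0$. In particular $\ell\ge1$.

For $h=h_{x,L}$ with $L$ near $I$, the operator $a\mapsto h^*\mathcal D(a\circ h^{-1})$ again satisfies \eqref{eq:D}, for smaller neighborhoods of $x_0$ and $S$. Its symbol of order $\ell$ at $x_0$ is $L^{-1}v(x,L^{-T}\zeta)$. Since $SL_N(\R)$ is connected and acts analytically, these symbols span a nonzero $SL_N(\R)$-invariant subspace of $\mathcal W_\ell$. Now $\mathcal W_\ell$ is the kernel of the multiplication map $\mathrm{Sym}^\ell\R^N\otimes\R^N\to\mathrm{Sym}^{\ell+1}\R^N$. By Pieri's formula, it is the irreducible representation associated with the partition $(\ell,1)$; see \cite[Lectures 6 and 15]{FH}. So every element of $\mathcal W_\ell$ is the symbol at $x_0$ of an operator of order $\ell$ satisfying \eqref{eq:D}.

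Let $(e_j)$ be the canonical basis. Given indices $i,j,l$ and a multi-index $\mu$ of length $\ell-1$, take such an operator $\mathcal D'$ with symbol $\zeta^\mu(\zeta_ie_j-\zeta_je_i)$ at $x_0$, and take $Z\in\g$ with $Z(x_0)=e_l$. Property \eqref{eq:annih}, applied with $Z'=\mathcal D'a$ for all $a$, is a linear differential equation of order $\ell$ for $\xi$ near $x_0$. Its principal part at $x_0$ is, up to sign,
\[
\partial^\mu(\partial_i\xi_{lj}-\partial_j\xi_{li}).
\]
Since $d\xi=0$, this expression equals $\partial^\mu\partial_l\xi_{ij}$. Every derivative of order $\ell$ of every component of $\xi$ arises in this way. By continuity of the coefficients, these equations can be solved near $x_0$ for the derivatives of order $\ell$ in terms of the lower ones. Thus $\Xi=(\xi,\nabla\xi,\dots,\nabla^{\ell-1}\xi)$ satisfies a system
\[
\partial_j\Xi=M_j(x)\,\Xi,\qquad j=1,\dots,N,
\]
with smooth matrices $M_j$, in a ball centered at $x_0$. If $\Xi\in H^\sigma_{\rm loc}$, this system gives $\Xi\in H^{\sigma+1}_{\rm loc}$, so $\Xi$ is smooth. It vanishes on the nonempty open part $\{s<\tau/2\}$ of the ball. By uniqueness for linear differential equations along segments, it vanishes in the whole ball. This contradicts $x_0\in S$, and Theorem~\ref{th:crit} is proved. \qed

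\section{Proof of Theorem~\ref{th:generic}}\label{sec:gen}

\subsection{Flows with poles}

We call \emph{extension} of $\Omega$ a smooth bounded connected open set $\cO\supset\Omega$ such that $\cO\setminus\overline\Omega\ne\emptyset$ and $\partial\Omega\setminus\partial\cO$ is relatively compact in $\Sigma$. A \emph{flow with poles} in $\cO$ is a field
\begin{equation}\label{eq:poles}
u=\sum_jR_{A_j}(\cdot-q_j)+u^{\rm reg},\qquad q_j\in\cO\setminus\overline\Omega,\qquad\sum_j\tr A_j=0,
\end{equation}
where the sum is finite and the following holds.
\begin{itemize}
\item In the Stokes case, the $A_j$ are symmetric, and $u^{\rm reg}$ is the smooth Stokes flow in $\cO$ for which $u=0$ on $\partial\cO$.
\item In the Euler case, the $A_j$ are multiples of the identity, and $u^{\rm reg}$ is the gradient of a harmonic function in $\cO$ for which $u\cdot n=0$ on $\partial\cO$.
\end{itemize}
The flux of $R_A$ around the origin is proportional to $\tr A$, so $u^{\rm reg}$ exists and is unique. Away from the poles, $u$ depends continuously in $C^\infty$ on the $q_j$ and the $A_j$. Its restriction to $\Omega$ is of the form $u_g$ with $g\in\cG$.

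The field $R_I$ is the point source. For $A$ traceless, $R_A$ is the classical symmetric force dipole, or stresslet, with pressure $2(y\cdot Ay)|y|^{-N-2}$. Write $\mathsf T(u,p)=\nabla u+\nabla u^T-pI$. In the Stokes case, the flows with poles are therefore the solutions of
\begin{equation}\label{eq:Fd}
-\Div\mathsf T(u,p)=\Div F,\qquad\Div u=f\ \text{ in }\cO,\qquad u=0\ \text{ on }\partial\cO,
\end{equation}
where the symmetric tensor $F$ and the scalar $f$ are finite combinations of Dirac masses in $\cO\setminus\overline\Omega$, and $\int f=0$. In the Euler case, they are the fields $\nabla\theta$ with $\Delta\theta=f$ in $\cO$ and $\partial_n\theta=0$ on $\partial\cO$.

\begin{lemma}\label{le:dense}
The pairs $(g_1,g_2)$ for which $u_{g_1}$ and $u_{g_2}$ are restrictions of flows with poles in a common extension of $\Omega$ are dense in $\cG^2$.
\end{lemma}

\begin{proof}
We may assume that $g_1,g_2$ have compact support in $\Sigma$. Choose a nonzero function $\psi\ge0$ in $C_c^\infty(\Sigma)$, positive on their supports. Let $\Psi_\delta=\mathrm{id}+\delta\Theta$, where $\Theta\in C_c^\infty(\R^N;\R^N)$ extends $\psi n$. For small $\delta>0$, the set $\cO=\Psi_\delta(\Omega)$ is an extension of $\Omega$.

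Consider the Stokes case, and let $g$ be $g_1$ or $g_2$. Let $(u,p)$ be the Stokes flow in $\cO$ whose boundary value is the Piola transform $\big((\det D\Psi_\delta)^{-1}D\Psi_\delta\,g\big)\circ\Psi_\delta^{-1}$, which has zero flux. Pulling the system back to $\Omega$ and using elliptic estimates, which are uniform in $\delta$, we see that $u\to u_g$ in $C^\infty(\overline\Omega)$ as $\delta\to0$.

Fix $\delta$. The support of $u_{|\partial\cO}$ does not meet $\overline\Omega$. Let $\chi$ be smooth, equal to $1$ near this support and to $0$ near $\overline\Omega$. Then $(1-\chi)(u,p)$ solves \eqref{eq:Fd} with $F=\mathsf T(\chi u,\chi p)$ and $f=-\Div(\chi u)$. We approximate $(F,f)$ twice, keeping the condition $\int f=0$ and keeping the supports at a fixed distance from $\overline\Omega$. First we approximate it in $L^2$ by data with compact support in $\cO$. The solutions converge in $H^1(\cO)$, hence in $C^\infty(\overline\Omega)$ by local elliptic regularity. Then we approximate the new data, weakly as measures, by Dirac masses lying in a fixed compact subset of $\cO\setminus\overline\Omega$. The solutions again converge in $C^\infty(\overline\Omega)$, as is seen from the fundamental solution.

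In the Euler case, we transport the measure $g\,d\sigma$ by $\Psi_\delta$ and solve the Neumann problem in $\cO$. We then apply the same argument to $(1-\chi)\theta$, with $\chi$ chosen so that $\partial_n\chi=0$ on $\partial\cO$.
\end{proof}

By a \emph{local solution} we mean a germ of Stokes flow in the Stokes case, and a germ of gradient of a harmonic function in the Euler case. Gradients of harmonic functions are local solutions in both cases. The next lemma is the usual duality argument behind Runge's theorem.

\begin{lemma}\label{le:jets}
Let $B_0$ be a closed ball in $\cO\setminus\overline\Omega$, let $E\subset\cO\setminus B_0$ be a finite set and let $m\in\N$. Given a local solution at each point of $E$, there is a flow with poles in $B_0$ which has the same jets of order $m$ on $E$.
\end{lemma}

\begin{proof}
The jets form a finite-dimensional space. So it suffices to show that a distribution $\lambda$, supported in $E$ and annihilating all flows with poles in $B_0$, annihilates all local solutions.

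In the Stokes case, solve $-\Delta w+\nabla\pi=\lambda$ and $\Div w=0$ in $\cO$, with $w=0$ on $\partial\cO$. For $u$ as in \eqref{eq:Fd}, integration by parts gives
\[
\langle\lambda,u\rangle=-\langle F,\nabla w\rangle-\langle f,\pi\rangle .
\]
Hence $\nabla w+\nabla w^T=0$ and $\pi$ is constant on $B_0$. By analyticity this holds on the connected set $\cO\setminus E$. There $w$ is a rigid motion which vanishes on $\partial\cO$, so $w=0$. After subtracting a constant from $\pi$, the pair $(w,\pi)$ is supported in $E$. For a local solution $(u,p)$ we get $\langle\lambda,u\rangle=-\langle w,\nabla p\rangle-\langle\pi,\Div u\rangle=0$.

In the Euler case, solve $\Delta w=\Div\lambda$ with $\partial_nw=0$ on $\partial\cO$. Then $\langle\lambda,\nabla\theta\rangle=-\langle f,w\rangle$. So $w$ is constant on $B_0$, hence on $\cO\setminus E$, and we conclude in the same way.
\end{proof}

\subsection{The rank conditions}

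The following transversality argument is of the kind introduced by Lobry \cite{Lo}. We only have to check that the fluid equations leave enough freedom.

\begin{lemma}\label{le:rank}
Let $X,Y$ be flows with poles in $\cO$, and let $B_0$ be as above. Let $K\subset\cO\setminus B_0$ be a compact connected set containing no pole. By adding to $X$ and $Y$ flows with poles in $B_0$, arbitrarily small in $C^\infty(\overline\cO\setminus B_0)$, one can obtain \textup{(R1)} and \textup{(R2)} on $K$. Taken together, these conditions are stable under perturbations of the pair which are small in $C^\infty$ near $K$.
\end{lemma}

\begin{proof}
We begin with stability. If (R1) holds on $K$, it is realized by finitely many brackets, so it is stable. For $x'=x+\delta\omega$ with $|\omega|=1$ and $\delta\to0$,
\[
\Big(Z(x),\frac{Z(x')-Z(x)}{\delta}\Big)\longrightarrow(Z(x),DZ(x)\omega),
\]
and $\mathfrak{sl}_N\,\omega=\R^N$. So there is $\delta_1>0$ such that (R2) holds when $0<|x-x'|<\delta_1$, for the given pair and for all nearby pairs. On the compact set $\{(x,x')\in K^2:|x-x'|\ge\delta_1\}$, condition (R2) is clearly stable.

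We now perturb the pair. By Lemma~\ref{le:jets} and compactness, the perturbations can be taken in a finite-dimensional space $\mathcal E$ which realizes all the jets of local solutions, up to a given order, at each point of $K$. Likewise it can be made to realize them at each pair of points of $K$ at distance at least $\delta_1$. The words ``almost every'' refer to $\mathcal E^2$, and we keep the notation $(X,Y)$ for the perturbed pair.

(a) The condition $X(x)=Y(x)=0$ has codimension $2N>N$. So for almost every perturbation the two fields have no common zero on $K$. Then, given one or two points of $K$, one of the fields $X_c=X+cY$, $c\in\{0,1,2\}$, vanishes at none of them.

(b) Fix $X_c$, and $r\in\{1,2\}$ distinct points where it does not vanish. At each of these points,
\[
\ad_{X_c}^jY=D^jY(X_c,\dots,X_c)+\text{terms linear in the lower derivatives of }Y .
\]
The first term can be given any value by adding to $Y$ the gradient of a harmonic polynomial which is homogeneous of degree $j+1$ about the point. Indeed, if the point is the origin and $X_c(0)$ is parallel to $e_1$, it suffices to combine the real and imaginary parts of $(x_1+ix_l)^{j+1}$ for $2\le l\le N$. Hence the affine map which sends the perturbation of $Y$ to the values of $(\ad_{X_c}^jY)_{0\le j\le4N}$ at the $r$ points is onto the space of $rN\times(4N+1)$ matrices. The matrices of rank less than $rN$ form a finite union of submanifolds of codimension at least $4N+2-rN$. This exceeds the dimension $rN$ of the set of points. By Sard's and Fubini's theorems and by (a), for almost every perturbation the values of $\g$ span $\R^{rN}$ at all the points ($r=1$) or pairs ($r=2$) under consideration.

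(c) Take a point of $K$ as origin. Let $X^0=\sum_ja_jx_j\partial_j$, with $a=(1,-1)$ if $N=2$ and $a=(1,4,-5)$ if $N=3$, and let $Y^0=\sum_j\partial_j+\sum_{j\ne l}x_l\partial_j$. Both are gradients of harmonic polynomials. The summands of $Y^0$ are eigenvectors of $\ad_{X^0}$, for the pairwise distinct eigenvalues $-a_j$ and $a_l-a_j$. So each of them lies in $\Lie(X^0,Y^0)$, which therefore contains all affine divergence-free fields. If $\mathcal E$ realizes jets of high enough order, some determinant expressing (R1) at the origin is thus a nonzero polynomial on $\mathcal E^2$. Hence (R1) holds at the origin for almost every perturbation.

By (b) with $r=1$ and by (c), after a small perturbation $\g$ spans $\R^N$ at each point of $K$ and satisfies (R1) at one of them. By Step~0 of Section~\ref{sec:crit}, (R1) holds on all of $K$. This fixes $\delta_1$. A second, smaller perturbation gives (R2), by (b) with $r=2$.
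\end{proof}

\subsection{End of the proof}

Let $K_0\subset\Omega$ be compact, $W\in C_c^\infty(\Omega;\R^N)$ divergence-free, $k\in\N$ and $\eps>0$. Let $\mathcal U$ be the set of pairs $(g_1,g_2)\in\cG^2$ for which some $Z\in\Lie(u_{g_1},u_{g_2})$ satisfies $\|Z-W\|_{C^k(K_0)}<\eps$. This set is open, because a fixed combination of brackets depends continuously on the pair. By separability, the set of generating pairs is the intersection of countably many sets of this form. By Baire's theorem, it remains to prove that $\mathcal U$ is dense.

By Lemma~\ref{le:dense}, we may start from two flows with poles $X,Y$ in an extension $\cO$. Adding a weak source and a weak sink if necessary, we may assume that $X$ has nonzero flux through a small sphere around one of its poles. Choose a small closed ball $B_0\subset\cO\setminus\overline\Omega$ disjoint from this sphere. Choose a compact connected set $K\subset\cO\setminus B_0$ which contains $K_0$ and the sphere, and avoids the poles. By Lemma~\ref{le:rank}, we may assume that (R1) and (R2) hold on $K$.

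We finally make the pair admissible. In \eqref{eq:poles}, replace each term $R_A(\cdot-q)$ whose matrix is not definite by
\[
R_{A+cI}(\cdot-q)+R_{-cI}(\cdot-q'),
\]
where $c>0$ is fixed so that $A+cI>0$, and $q'\ne q$ is then taken close to $q$. The two fields are analytic and not identically zero, so their zero sets have empty interior. Move the poles of $X$ slightly, off the poles and the zeros of $Y$. Then move the poles of $Y$ off the zeros of $X$, by so little that the previous property persists.

All these changes are arbitrarily small in $C^\infty$ on $\overline\Omega$ and near $K$. They preserve (R1), (R2) and the flux condition. By Theorem~\ref{th:crit}, the profiles of the resulting pair belong to $\mathcal U$. Theorem~\ref{th:generic} is proved. \qed

\section{Proof of Theorems~\ref{th:control} and~\ref{th:NS}}\label{sec:control}

\subsection{From brackets to oscillating controls}

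The passage from density to controllability is classical; see for instance \cite{AS}. We give the argument, because we need the particles to stay in $\Omega$.

Let $U\Subset\Omega$ be an open set containing $K$ and the supports of all the $W(t,\cdot)$. Let $\rho\in C_c^\infty(\Omega)$ be equal to $1$ near $\overline U$, and put $X=\rho u_{g_1}$, $Y=\rho u_{g_2}$. We call a smooth time-dependent field \emph{attainable} if its flow is a limit, in $C([0,1];C^\infty(\Omega))$, of flows of fields $a_1(t)X+a_2(t)Y$ with $a_1,a_2\in C_c^\infty((0,1))$.

We use the following fact. Suppose that a sequence of fields has supports in a fixed compact set and is bounded in $L^\infty(0,1;C^j)$ for each $j$. If it converges weakly in time to a smooth field, then the flows converge in the above sense. This follows from Ascoli's theorem and uniqueness for the limit equation. In particular, $a_1X+a_2Y$ is attainable for all smooth $a_1,a_2$ on $[0,1]$.

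Let $\mathcal V$ be a finite-dimensional subspace of $\Lie(X,Y)$ in which every smooth curve is attainable. Let $w$ be such a curve, let $Z,Z'\in\mathcal V$ and let $a\in C^\infty([0,1])$. For $j\ge1$ set
\[
b_j(t)=\frac{2a(t)\sin(j^2t)}{j},\qquad c_j(t)=\frac{1-\cos(j^2t)}{j}.
\]
The flow of the attainable field $w+b_j'Z+c_j'Z'$ is $e^{b_jZ}\circ e^{c_jZ'}\circ\phi^{w_j}_t$, where
\[
w_j=(e^{c_jZ'})^*\big((e^{b_jZ})^*(w+c_j'Z')-c_j'Z'\big)=w+2a\sin^2(j^2t)\,[Z,Z']+O(1/j)
\]
in every spatial $C^m$ norm. Letting $j\to\infty$ shows that $w+a[Z,Z']$ is attainable. By induction, every smooth curve in a finite-dimensional subspace of $\Lie(X,Y)$ is attainable.

Since $(g_1,g_2)$ is generating, a partition of unity in time gives such a curve $w$ with $\sup_t\|w(t)-W(t)\|_{C^{k+1}(\overline U)}$ as small as we wish. The sets $\phi^W_t(K)$ lie in a fixed compact subset of $U$. By Gronwall's lemma, $\phi^w_t$ is close to $\phi^W_t$ in $C^k(K)$, uniformly in $t$. The same is then true for the flow of some field $a_1X+a_2Y$ with $a_1,a_2\in C_c^\infty((0,1))$. Its trajectories issued from $K$ stay in $U$, where $\rho=1$, so they are trajectories of $a_1u_{g_1}+a_2u_{g_2}$. This proves Theorem~\ref{th:control}. \qed

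\subsection{Slow controls for the Navier--Stokes equations}

Let $\bar u$ be the Stokes flow given by Theorem~\ref{th:control} with accuracy $\eps/2$, extended by zero for $t\notin[0,1]$. Put $u_T(t,x)=T^{-1}\bar u(t/T,x)$. We look for a solution $u=u_T+w$, where $w$ is divergence-free and vanishes on $\partial\Omega$ and for $t\le0$. As $\Delta u_T$ is a gradient, the equation reads
\begin{equation}\label{eq:w}
\partial_tw-\nu\Delta w+\nabla\pi=-\partial_tu_T-(u_T+w)\cdot\nabla(u_T+w).
\end{equation}
Let $\mathcal H^m$ be the space of functions in $L^2(\R;H^{2m}(\Omega))\cap H^m(\R;L^2(\Omega))$ which vanish for $t<0$. We fix $m$ large, so that $\mathcal H^m$ is an algebra and $H^{2m}(\Omega)\subset C^{k+1}(\overline\Omega)$. The solution operator of the unsteady Stokes system is bounded from $\mathcal H^m$ to $\mathcal H^{m+1}$. This follows by Laplace transform in time from the positivity of the Stokes operator and from stationary elliptic regularity. Moreover,
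\[
\|u_T\|_{\mathcal H^{m+1}}\le CT^{-1/2},\qquad\|\partial_tu_T+u_T\cdot\nabla u_T\|_{\mathcal H^m}\le CT^{-3/2}.
\]
For large $T$, the contraction principle gives a solution of \eqref{eq:w} with $\|w\|_{\mathcal H^{m+1}}\le CT^{-3/2}$. Consequently,
\[
\int_0^1\|Tu(Tt,\cdot)-\bar u(t,\cdot)\|_{C^{k+1}(\overline\Omega)}\,dt=\int_0^T\|w(t,\cdot)\|_{C^{k+1}(\overline\Omega)}\,dt\le\frac CT .
\]
By Gronwall's lemma, $\phi^u_{Tt}\to\phi^{\bar u}_t$ in $C^k(K)$ as $T\to\infty$, uniformly for $t\in[0,1]$. In particular the particles of $K$ stay in $\Omega$ for large $T$. This proves Theorem~\ref{th:NS}. \qed

\section{A final remark}

We close by checking that the number of controls cannot be reduced.

\begin{proposition}\label{pr:one}
In either case, let $g\in\cG$ and let $\gamma_0$ be a smooth embedded copy of $\Sph$ in $\Omega$. There are a compatible $\gamma_1$ and $\eps>0$ such that no control $a(t)g$, with $a$ continuous, keeps $\gamma_0$ in $\Omega$ and brings it within $\eps$ of $\gamma_1$ in $C^0(\Sph)$, whatever the parameterizations.
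\end{proposition}

\begin{proof}
We may assume that $u_g\not\equiv0$. For a smooth embedded sphere $\gamma\subset\Omega$ enclosing the region $D_\gamma$, set
\[
\Phi(\gamma)=\int_\gamma|u_g\cdot n|\,d\sigma=\sup\Big\{\int_{D_\gamma\cap\Omega}u_g\cdot\nabla f\,dx\ :\ f\in C_c^\infty(\Omega),\ |f|\le1\Big\}.
\]
The second expression shows that $\Phi$ is lower semicontinuous under uniform convergence of parameterizations, since the enclosed regions then converge in measure. The flow of $a(t)u_g$ preserves the volume and the field $u_g$, so it preserves $\Phi$. It is thus enough to find a compatible $\gamma_1$ with $\Phi(\gamma_1)>\Phi(\gamma_0)$.

As $u_g$ is analytic, a small translate of $\gamma_0$ passes through a point where $u_g\ne0$. Near this point, choose volume-preserving coordinates $(x',x_N)$ in which the translate is $\{x_N=0\}$ and the first component of $u_g$ does not vanish. Replace this flat piece by the graph
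\[
x_N=j^{-3/2}\,\partial_1\big(\chi(x')\sin(jx_1)\big),
\]
where $\chi\not\equiv0$ is a cut-off function. This function has mean zero, so the new hypersurface is compatible with $\gamma_0$ for large $j$. On it, $\Phi$ grows like $j^{1/2}$.
\end{proof}

Our proof uses in an essential way that fluid may cross $\Sigma$, and Theorem~\ref{th:NS} uses slow motions. We do not know whether two purely tangential profiles suffice, nor whether Theorem~\ref{th:NS} holds in a prescribed time.

\end{document}
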